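# How Slowly Top-Down Graphs and Trees Learn Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai showed that top-down algorithms learn any generalized additive model with a monotonic $L$-Lipschitz link and total variation $V$. For $K=LV$ and squared error $\epsilon$, he bounded the size of the learned regression graph by $O(K^3/\epsilon^4)$ and that of the learned regression tree by $2^{O(K^2/\epsilon^3)}$.

We determine the worst case of both algorithms, run with exact leaf statistics, for $K\ge1$ and small $\epsilon$. The sizes are $\Theta(K^3/\epsilon^2)$ and $2^{\Theta(K^2/\epsilon)}$. Under suitable distributions, each is attained by a *linear function of three attributes* that some tree of size $O(K/\epsilon)$ fits to error $\epsilon$.

We also show that no merging rule improves the graph bound if exponentially many irrelevant attributes are allowed. For one linear target, every graph whose splits have positive gain, within a constant factor of the best available, needs size $\Omega(K^3/\epsilon^2)$.

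## 1 Introduction

A standard way to predict a probability or a real value is to divide the data repeatedly, each time using the threshold on one attribute that reduces the error most. This produces a regression tree. If leaves may also be merged, it produces a regression graph.

Kalai [7] proved that these methods learn *mono-additive* functions under every distribution. These are the functions $f(x)=E[y|x]=u(\sum_i v_i(x_i))$, where $u$ is monotonic and $L$-Lipschitz and the total variations of the $v_i$ sum to $V$. The simplest example is a linear function $\beta_0+\beta\cdot x$ on $[0,1]^n$, for which $LV=|\beta|_1$. His bound is polynomial for graphs and exponential for trees, and he attributes the behavior of trees to the curse of dimensionality.

We find the correct form of both bounds. Large dimension turns out to be unnecessary for either.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all $K\ge1$ and $0<\epsilon\le c$. Labels lie in $[0,1]$, and the learners use exact leaf weights and means and break ties arbitrarily.*

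1. *For every distribution with a mono-additive target and $LV\le K$, the top-down graph learner reaches error $\epsilon$ with size at most $K^3/(3\epsilon^2)+3$. For some distribution on $[0,1]^3$ with a linear target and $|\beta|_1\le K$, it needs size at least $cK^3/\epsilon^2$.*
2. *Under the same hypotheses, the top-down tree learner reaches error $\epsilon$ with size at most $2e^{K^2/(4\epsilon)}+1$. For some distribution on $[0,1]^3$ with a linear target and $|\beta|_1\le K$, it needs size at least $2^{cK^2/\epsilon}$.*

*Each of the two examples has a regression tree of size $O(K/\epsilon)$ and error at most $\epsilon$.*

For comparison, a uniform grid with $O(K^3/\epsilon^{3/2})$ cells fits every such linear function on $[0,1]^3$ under every distribution. Both adaptive learners can therefore be worse than a partition chosen without looking at the data.

For trees, three attributes are necessary. On a monotonic function of a linear form in two attributes, the tree learner is polynomial in $K$ for each fixed $\epsilon$ (Appendix A).

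### 1.1 Splitting and merging

The examples write part of the target as a large multiple of the difference of two nearly equal attributes. A threshold on either one has very little correlation with the target. The remaining attribute offers slightly better splits, and the learner keeps taking them. In the graph example these splits trim tiny pieces from the ends of intervals. In the tree example they follow a random walk a few steps at a time.

One might hope that a better choice of merges would repair the graph learner. Theorem 2, in Section 6, rules this out for bounds that are independent of the dimension. It allows any sets of leaves to be merged, with full knowledge of the distribution, even if the error goes up. It assumes only that every split has positive gain and is nearly the best one for its node. This example uses exponentially many attributes.

## 2 Related work

Kalai's analysis builds on the work of Kearns and Mansour [10] for decision trees and of Mansour and McAllester [12] for decision graphs. Other merging rules appear in noise-tolerant boosting [9] and in the level-set algorithm of Globus-Harris et al. [6]. The Isotron [8] learns monotonic linear functions without building a graph. We know of no earlier improvement to Kalai's bound for his graph learner, and no lower bound approaching it.

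Our upper bounds are short refinements of existing arguments. The graph bound uses the buckets of [12, 7]. The tree bound follows Klusowski and Tian [11], who showed that CART of depth $d$ has excess training error $O(V^2/d)$ relative to additive models. Our main contribution is the lower bounds.

Tan, Agarwal and Yu [13] prove lower bounds for fitting trees to additive models. Blanc, Lange and Tan [1] show that influence-based top-down heuristics can build trees much larger than necessary. Both results draw their strength from a growing number of attributes. Our graph example exploits the *end-cut preference* of CART, described by Breiman et al. [3].

Lower bounds for boosting, such as Freund's [5], let an adversary choose the weak hypotheses. So does the recent cubic lower bound of Casacuberta et al. [4] for their multicalibration algorithm. An exponent of three also occurs for read-once branching programs in the coin problem [2]. These results do not apply here: our learner selects the best split from a fixed set, and may test an attribute repeatedly.

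## 3 Definitions

Fix a distribution of examples $(x,y)$ with $y\in[0,1]$, and let $f(x)=E[y|x]$. For an event $U$ of positive probability, let $w_U$ be its probability, or *weight*. Let $q_U$ and $\sigma_U^2$ be the mean and variance of $f$ given $U$. We call $q_U$ the *value* of $U$, and call $U$ *pure* if $\sigma_U=0$.

A *regression graph* $R$ is a rooted directed acyclic graph. Each internal node has a test $x_i\le\theta$ or $x_i<\theta$, with an outgoing edge for each answer. We identify a node with the set of examples that reach it. Leaf $\ell$ predicts $q_\ell$, so the error is
$$\epsilon(R)=E[(R(x)-f(x))^2]=\sum_\ell w_\ell\sigma_\ell^2\le\tfrac14 .$$
The size of $R$ is its number of nodes.

For $A\subseteq U$, put $\Phi_U(A)=w_A(q_A-q_U)$, with $\Phi_U(\emptyset)=0$. The *gain* of splitting $U$ into $A$ and $B=U\setminus A$ is the resulting decrease in error. If $h$ is the indicator of $A$, the gain equals
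$$\frac{w_Aw_B}{w_U}(q_A-q_B)^2=\Phi_U(A)^2\Big(\frac1{w_A}+\frac1{w_B}\Big)=w_U\frac{\operatorname{cov}_U(h,f)^2}{\operatorname{var}_U(h)}. \tag{1}$$
It is zero if either part has weight zero. Merging a set of leaves into one node $U$ increases the error by $\sum_{\ell\subseteq U}w_\ell(q_\ell-q_U)^2$. The *net gain* of a merge followed by a split is the gain of the split minus this increase.

We use one result from [7].

**Lemma 1** (Kalai [7, Lemma 4]). *Let $f$ be mono-additive with $LV\le K$. Under any distribution, some threshold test or its complement has an indicator $h$ with $\operatorname{cov}(h,f)\ge\operatorname{var}(f)/K$.*

Since $\operatorname{var}(h)\le1/4$, every node $U$ therefore has a split of gain at least $4w_U\sigma_U^4/K^2$.

## 4 Top-down learning

The *graph learner* of [7] starts with one leaf. At each step it sorts the leaves by value, merges one or more consecutive leaves, and splits the merged node into two new leaves. It chooses the merge and split of largest net gain. The *tree learner* does the same without merging. Each step adds one internal node and at most two nodes in all.

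We measure size at the first time the error is at most $\epsilon$. Our lower bounds thus hold for every stopping rule.

**Lemma 2.** *Let $f$ be mono-additive with $LV\le K$, where $K\ge1$. After $T\ge1$ steps, the graph learner has error at most $\sqrt{K^3/(6T)}$, and the tree learner has error at most $K^2/(4\ln(T+1))$.*

*Proof.* Let $e$ and $e'$ be the errors before and after a step. We may assume both are positive.

For the graph learner, cover $[0,1]$ by $\lceil K/(2e)\rceil\le K/e$ disjoint intervals of length at most $2e/K$. For each interval, consider merging the leaves whose values it contains into a node $U$. This costs at most $w_Ue^2/K^2$. Merging cannot reduce the error, so $\sum_Uw_U\sigma_U^2\ge e$, and hence $\sum_Uw_U\sigma_U^4\ge e^2$.

By Lemma 1, the best net gains for these nodes sum to at least $4e^2/K^2-e^2/K^2$. One of them is at least $3e^3/K^3$. By convexity,
$$\frac1{e'^2}\ge\frac1{e^2}+\frac{2(e-e')}{e^3}\ge\frac1{e^2}+\frac6{K^3}.$$

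For a tree with $N$ leaves, the best gains at the leaves sum to at least $4e^2/K^2$. So $e-e'\ge4e^2/(K^2N)$, which gives $1/e'\ge1/e+4/(K^2N)$. Summing each recurrence proves the lemma. □

Two of our lower bounds apply to a wider family of learners.

**Definition 1.** *Let $0<\kappa\le1$. A regression graph is $\kappa$-greedy if the split at each internal node has positive gain, and this gain is at least $\kappa$ times that of every other threshold split of the node.*

For mono-additive targets, Lemma 1 shows that the positivity condition only forbids splitting pure nodes. Both learners above produce 1-greedy graphs until their error is zero.

The definition also covers other splitting criteria. All our examples have $f\in[1/8,7/8]$. Suppose an impurity function $\phi$ satisfies $0<c_1\le-\phi''\le c_2$ on that interval. By Taylor's theorem, a split reduces $\sum_\ell w_\ell\phi(q_\ell)$ by between $c_1/2$ and $c_2/2$ times its gain. Optimizing $\phi$ is therefore $(c_1/c_2)$-greedy. This applies to entropy and to the criterion $\sqrt{q(1-q)}$ of [10].

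## 5 Linear functions of three attributes

Lemma 3 turns any small perturbation of a linear function of one attribute into an exactly linear function of three. Lemmas 4 and 5 choose the perturbations. Only $f$ matters, so the labels may be $y=f(x)$ or Boolean with mean $f(x)$. Throughout, $K\ge1$ and $c$ is a sufficiently small absolute constant.

### 5.1 Hiding a function in two attributes

Let $z$ be uniform on a finite set, whose elements we call *atoms*. Suppose $x_1\in[0,1]$ and $f$ are functions of $z$, with
$$f=\beta_0+\beta_1x_1+g(z),\qquad|\beta_1|\le\tfrac12,\qquad|g|\le D\le K/16 .$$
Let $t$ be independent of $z$, with density $1-|t|$ on $[-1,1]$. Define
$$x_2=\frac12+\frac t4,\qquad x_3=x_2+\frac{4g(z)}K,\qquad\gamma=\frac{2^{11}D^2}{K^2}.$$
Then $x\in[0,1]^3$, and $f=\beta_0+\beta_1x_1+\frac K4(x_3-x_2)$ is linear with $|\beta|_1\le K$. We call a split on $x_2$ or $x_3$ a *hidden split*.

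If $D=O(\sqrt\epsilon)$, as it will be in every example, a tree of size $O(K/\epsilon)$ has error at most $\epsilon$. Cut $x_1$ into intervals of length $\sqrt\epsilon$, and cut $x_2$ and $x_3$ into intervals of length $\sqrt\epsilon/K$. Then $f$ varies by at most $\sqrt\epsilon$ on each cell. Each interval of $x_2$ is compatible with only $O(1)$ intervals of $x_3$, which gives the size.

**Lemma 3.** *If $U$ is a union of atoms, every hidden split of $U$ has gain at most*
$$\gamma\,w_U\operatorname{var}_U\!\big(E_U[f\mid g]\big)\le\gamma\,w_U\sigma_U^2 .$$

*Proof.* A split on $x_2$ is independent of $z$ and has gain zero. Let $h=I(x_3\le\theta)$, and condition on $U$ throughout. If $F$ is the distribution function of $t$, then
$$p:=E[h\mid z]=F(4\theta-2-16g/K).$$
Differentiating shows that $\sqrt F$ is $(1/\sqrt2)$-Lipschitz. So for an independent copy $p'$ of $p$, we have $(\sqrt p-\sqrt{p'})^2\le2^9D^2/K^2=\gamma/4$. Hence
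$$\operatorname{var}(p)=\tfrac12E(p-p')^2\le\tfrac\gamma8E\big(\sqrt p+\sqrt{p'}\big)^2\le\tfrac\gamma2E[p].$$
By the symmetry of $t$, the same bound holds with $1-E[p]$ in place of $E[p]$. Thus $\operatorname{var}(p)\le\gamma E[p](1-E[p])=\gamma\operatorname{var}(h)$.

Since $p$ is a function of $g$, we have $\operatorname{cov}(h,f)=\operatorname{cov}(p,E[f\mid g])$. Now apply Cauchy–Schwarz and (1). □

Suppose leaves that are unions of atoms are merged into $U$. Then $w_U\sigma_U^2=\sum_{\ell\subseteq U}w_\ell(\sigma_\ell^2+(q_\ell-q_U)^2)$. So if $\gamma\le1/2$, the merge followed by a hidden split has net gain at most
$$\sum_{\ell\subseteq U}w_\ell\Big(\gamma\sigma_\ell^2-\tfrac12(q_\ell-q_U)^2\Big). \tag{2}$$

### 5.2 A slow example for graphs

The target is a staircase with a fast oscillation added to it. Let $k$ be the largest odd integer not exceeding $K/(2^9\sqrt\epsilon)$. For $\epsilon\le c$ we have $k\ge3$. Set
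$$\Delta=2\sqrt\epsilon,\qquad s=2\Delta/k,\qquad m=4k^2,\qquad N=\lfloor1/(2s)\rfloor .$$
The atoms are the pairs $(j,i)$ with $1\le j\le N$ and $1\le i\le m$. Those with first coordinate $j$ form *group* $j$. Put
$$\mu_j=\tfrac14+(j-\tfrac12)s,\qquad x_1=2s(j-1+i/m),\qquad f=\mu_j+(-1)^{i-1}\Delta .$$
Then $|f-\frac14-\frac12x_1|\le2\Delta$, so Section 5.1 applies with $D=2\Delta$. The parameters satisfy
$$\gamma m\le\tfrac12,\qquad ms^2=16\Delta^2. \tag{3}$$

**Lemma 4.** *On this distribution, the graph learner has error greater than $\epsilon$ throughout its first $Nm/4$ steps. The same holds if it maximizes net gain over merges of arbitrary sets of leaves.*

*Proof.* Multiply all weights and gains by $Nm$, so that each atom has weight 1. Order the atoms by $x_1$. We will show by induction that every leaf is an interval of atoms or a pure union of atoms.

While this holds, a threshold on $x_1$ cuts at most one impure leaf. Merging leaves and then applying the threshold gives a coarser partition than applying it to each of those leaves separately. This proves the following fact.

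(∗) *The net gain of a step that splits on $x_1$ is at most the gain of cutting a single leaf at the same threshold. Equality requires all pieces placed in the same new leaf to have equal values.*

**Phase 1: the groups are separated.** A *block* is a union of consecutive groups. Suppose all leaves are blocks and the largest has $W\ge2$ groups. We claim that the next step cuts a block between two groups, with no merge.

Cutting a block into $W_1$ and $W_2$ groups has gain
$$mW_1W_2(W_1+W_2)s^2/4\ge8\Delta^2 .$$
In particular, the most even cut of the largest block gains at least $mW^3s^2/18$.

Consider hidden splits first. A block $\ell$ of $W_\ell$ groups has $\sigma_\ell^2=\Delta^2+(W_\ell^2-1)s^2/12$. By (3) and $\gamma\le1/8$,
$$\gamma\sigma_\ell^2\le s^2/32+W_\ell^2s^2/96\le W_\ell^2s^2/24 .$$
Its term in (2) can be positive only if $q_U$ lies in the open interval of length $W_\ell s$ centered at $q_\ell$. These intervals are disjoint for different blocks. So (2) is at most $mW^3s^2/24$, and no hidden split is chosen.

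Next consider a cut on $x_1$ after the first $a$ atoms of a block with $M$ atoms. By (1), its gain is
$$\Phi(a)^2\frac M{a(M-a)},\qquad\text{where }\Phi(a)=\Psi(a)+\Delta\,I(a\text{ odd}).$$
Here $\Psi(a)$ is the sum of $\mu_j-q_\ell$ over the first $a$ atoms. The function $\Psi$ is nonpositive, and affine between consecutive group boundaries. If $\Phi(a)>0$, or if the block is a single group, then $|\Phi(a)|\le\Delta$. The gain is then at most $2\Delta^2$, which is too small.

In the remaining case $|\Phi(a)|\le-\Psi(a)$. Let $G>0$ be the best gain at a group boundary of this block. The inequality
$$-\Psi(a)\le\sqrt{Ga(M-a)/M}$$
holds at all group boundaries, including $0$ and $M$. Its right side is strictly concave, so it is strict between boundaries. Hence every best cut is at a boundary. Disjoint blocks have different values, so (∗) excludes a merge. This proves the claim, and after $N-1$ steps the leaves are the groups.

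**Phase 2: atoms are removed one at a time.** We claim that for the next $Nm/4$ steps:

- each group contains one leaf that is an interval of more than $m/2$ atoms, which we call its *run*;
- all other leaves are pure;
- each step removes one atom from an end of a run.

Consider cutting a run of length $M$ after $a$ atoms. If $M$ is even, the gain is $\Delta^2M/(a(M-a))$ for odd $a$ and zero for even $a$. If $M$ is odd, we may assume by reflection that $a$ is odd, and the gain is $\Delta^2(M-a)/(aM)$. So the best cuts are exactly the end cuts, with gain
$$\Delta^2\frac M{M-1}\quad(M\text{ even}),\qquad\Delta^2\frac{M-1}M\quad(M\text{ odd}). \tag{4}$$
Both exceed $\Delta^2/2$.

An interval of at least $m/2$ atoms in group $j$ has value within $2\Delta/m\le s/4$ of $\mu_j$. The values of different runs are thus at least $s/2$ apart. By (3), the term of a run in (2) is positive only if $|q_\ell-q_U|<s/4$. Pure leaves contribute nothing positive. So (2) is at most $\gamma m\Delta^2\le\Delta^2/2$, and again no hidden split is chosen.

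By (∗), the step makes a best end cut, and any further pieces it pools have equal values. Because $k$ is odd, each pure value $\mu_{j'}\pm ks/2$ is at least $s/2$ from every $\mu_j$. The shortened run is therefore pooled with nothing. The removed atom can be pooled only with pure pieces of the same value, so its leaf is pure.

It remains to check the lengths. By (4), an odd run is cut only when it is a longest run, and it is cut just once more before it is odd again. So every run is within 2 of the longest. After at most $Nm/4$ removals the average length is at least $3m/4$. Every length is then at least $3m/4-2>m/2$, completing the induction.

At the end, the runs hold more than half of the atoms, and each has variance at least $8\Delta^2/9$. The error, in the original units, is at least $4\Delta^2/9>\epsilon$. It was larger at all earlier steps. □

### 5.3 A slow example for trees

Let $\epsilon\le c\kappa$, and set
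$$k=\Big\lfloor\frac{K\sqrt{\kappa/\epsilon}}{60000}\Big\rfloor\ge9,\qquad d=k^2,\qquad s=\frac{6\sqrt\epsilon}k .$$
The atoms are the sequences $z\in\{-1,1\}^d$. Let $S_r=z_1+\dots+z_r$. Let $\tau$ be the first time that $|S_r|=5k$, or $d$ if there is no such time. The target is $f=\frac12+sS_\tau$.

Let $x_1$ list the atoms in reflected Gray code order. This order has two properties:

- The atoms with a given prefix of length $r$ form an interval, which we call an *$r$-cell*.
- The prefixes of adjacent $r$-cells differ in exactly one place.

Apply Section 5.1 with $\beta_1=0$ and $D=5ks=30\sqrt\epsilon$. The choice of $k$ gives
$$\gamma D^2<\kappa s^2/64. \tag{5}$$

**Lemma 5.** *On this distribution, every $\kappa$-greedy tree with error at most $\epsilon$ has more than $2^{d/2-2}$ nodes.*

*Proof.* Call an atom *calm* if $|S_r|\le2k$ for all $r$. By Kolmogorov's maximal inequality, the calm atoms have weight at least $3/4$. Call an interval $U$ of atoms *good* if it contains a calm atom and $w_U>2^{-d/2}$.

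Given a good $U$, choose $r$ with $w_U/4<2^{-r}\le w_U/2$. Then $r<d/2+2$. The interval $U$ contains an $r$-cell $J$ and meets at most five $r$-cells. So the prefix of $J$ differs from that of a calm atom in at most four places, and all its partial sums have absolute value at most $2k+8$. In particular, the walk on $J$ has not stopped by time $r$. This has two consequences.

First, $U$ has large variance. Given $J$, with probability at least $3/4$ the walk stays within $4k+8<5k$ of zero until time $d$. The variance of a stopped simple random walk is its expected number of steps. Hence
$$\sigma_J^2\ge\tfrac34(d-r)s^2\ge ds^2/4=9\epsilon,\qquad\sigma_U^2\ge\frac{w_J}{w_U}\sigma_J^2\ge\frac{9\epsilon}4 .$$

Second, $U$ has a useful split on $x_1$. The two halves of $J$ have values that differ by $2s$. Let $A_0,A_1,A_2$ be the initial segments of $U$ ending at the start, middle and end of $J$. Then
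$$|\Phi_U(A_0)-2\Phi_U(A_1)+\Phi_U(A_2)|=sw_J .$$
So some $|\Phi_U(A_i)|$ is at least $sw_J/4\ge sw_U/16$. By (1), the corresponding split gains at least $s^2w_U/64$. A hidden split gains at most $\gamma D^2w_U$, by Lemma 3. By (5), a $\kappa$-greedy tree cannot use a hidden split at $U$.

Now take a $\kappa$-greedy tree with at most $2^{d/2-2}$ nodes. Follow each path from the root until it reaches a leaf or a node with a hidden split. The nodes reached partition the atoms into intervals. Those of weight at most $2^{-d/2}$ have total weight at most $1/4$, so the good ones have total weight at least $1/2$. Every good one is a leaf. The error is therefore at least $9\epsilon/8$. □

*Proof (of Theorem 1).* Lemma 2 gives both upper bounds, since $T$ steps produce at most $2T+1$ nodes.

In Lemma 4 we have $k\ge K/(2^{10}\sqrt\epsilon)$ and $N\ge1/(4s)=k/(16\sqrt\epsilon)$. So the graph learner needs at least $Nk^2\ge2^{-34}K^3/\epsilon^2$ nodes.

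In Lemma 5 we have $d=\Omega(\kappa K^2/\epsilon)$ and $d/2-2\ge d/4$. Taking $\kappa=1$ gives the lower bound for trees. The small trees were constructed in Section 5.1. □

## 6 Arbitrary merging rules

Lemma 4 follows one learner step by step. To handle all merging rules, we add attributes until *no* union of atoms has a hidden split that is nearly best.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for $K\ge1$, $0<\kappa\le1$ and $0<\epsilon\le c\kappa$. There is a distribution on $[0,1]^n$, with $\log n=O(K^3/\epsilon^2)$, and a linear target with $|\beta|_1\le K$ and three relevant attributes, such that every $\kappa$-greedy regression graph with error at most $\epsilon$ has size at least*
$$c\,\kappa^{3/2}K^3/\epsilon^2 .$$
*Some regression tree of size $O(K/\epsilon)$ has error at most $\epsilon$.*

The theorem concerns the finished graph, so it does not matter how the merges were chosen. It covers the bucket rule of [12] with any buckets, and the level-set rule of [6] with any rounding, when they use best threshold splits and leave pure nodes unsplit.

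*Proof.* Set
$$\Delta=2\sqrt\epsilon,\qquad m=\Big\lfloor\frac{\kappa K^2}{2^{18}\epsilon}\Big\rfloor\ge1,\qquad s=\frac{2\Delta}{\sqrt m},\qquad N=\lfloor1/(2s)\rfloor .$$
The atoms are the triples $(j,i,b)$ with $1\le j\le N$, $1\le i\le m$ and $b=\pm1$. The two atoms with the same $(j,i)$ form a *pair*. Put
$$x_1=(2j-1)s,\qquad\mu_j=\tfrac14+\tfrac12x_1,\qquad f=\mu_j+\Delta b .$$
Define $x_2$ and $x_3$ as in Section 5.1, with $g=\Delta b$ and $D=\Delta$. Then $\gamma=2^{13}\epsilon/K^2$, so $20\gamma m<\kappa$. Add irrelevant Boolean attributes of two kinds: the indicator of each atom, and the indicator of each union of pairs.

Fix a nonempty union of atoms $U$. Give each atom weight 1, and write $\Phi=\Phi_U$. Let $G$ be the largest gain of an irrelevant attribute on $U$. By (1),
$$\Phi(A)^2\le G|A| \tag{6}$$
whenever $A$ is a single atom of $U$, or the intersection of $U$ with a union of pairs.

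Let $r$ be the number of pairs contained in $U$. We claim that
$$r\Delta^2\le2mG. \tag{7}$$
This is trivial if $r=0$. If $r\ge1$, one atom of such a pair is at least $\Delta$ from $q_U$. Then (6) gives $G\ge\Delta^2$, which proves (7) for $r\le2m$.

Suppose $r>2m$. At most one index $j$ has $|\mu_j-q_U|<s/2$, and it accounts for at most $m$ pairs. So at least $r/4$ of the pairs have $\mu_j$ on the same side of $q_U$, at distance at least $s/2$. Applying (6) to their union gives $G\ge(r/2)(s/2)^2=r\Delta^2/(2m)$. This proves (7).

Next we bound the gain of splitting $U$ by the sign $b$. This gain is zero if $b$ is constant on $U$. Otherwise let $A$ be the smaller side, and note that $|A|\ge r$. Let $A'$ consist of the atoms of $A$ whose partners are outside $U$, and let $P$ be the union of the $r$ pairs inside $U$. Then
$$\Phi(A)=\Phi(A')+\tfrac12\Phi(P)\pm r\Delta .$$
Both $A'$ and $P$ satisfy (6). Together with (7), this gives
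$$|\Phi(A)|\le\sqrt{G|A|}\,\Big(1+\tfrac1{\sqrt2}+\sqrt{2m}\Big)\le\sqrt{10mG|A|}.$$
By (1), the split by $b$ gains at most $2\Phi(A)^2/|A|\le20mG$.

This gain is exactly $w_U\operatorname{var}_U(E_U[f\mid g])$. By Lemma 3, every hidden split of $U$ therefore gains at most $20\gamma mG$. That is either zero or less than $\kappa G$. So a $\kappa$-greedy graph has no hidden split at a node that is a union of atoms.

The root is a union of atoms. Merges preserve this property, and so do all splits that are not hidden. By induction in topological order, a $\kappa$-greedy graph has no hidden splits at all.

Among the remaining attributes, only the indicators of its own two atoms can separate a pair. If the graph has fewer than $Nm/2$ nodes, then at least half of the pairs have both atoms in the same leaf. The error is then at least $\Delta^2/2=2\epsilon$.

Finally, $Nm=\Theta(m^{3/2}/\sqrt\epsilon)=\Theta(\kappa^{3/2}K^3/\epsilon^2)$ and $n=3+2Nm+2^{Nm}$. The small tree is that of Section 5.1. □

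## 7 Conclusions

In Kalai's bound for top-down regression graphs, the cubic dependence on $LV$ is necessary. The factor $\epsilon^{-4}$ improves to $\epsilon^{-2}$ and no further. For top-down trees, the correct exponent is of order $(LV)^2/\epsilon$. Both worst cases already occur for a linear function of three attributes with noiseless labels. Since small trees exist for these examples, the cost comes from choosing splits greedily.

It would be interesting to know whether Theorem 2 holds with polynomially many attributes, and whether the graph learner can be cubic with only two. Our examples also depend on two attributes being nearly equal. The worst case of the graph learner under product distributions is left open.

## A Two attributes

**Lemma 6.** *Let $f(x)=u(\beta\cdot x)$ on $[0,1]^2$, where $u:\mathbb R\to[0,1]$ is monotonic and $L$-Lipschitz and $L|\beta|_1\le K$. Under every distribution, the tree learner reaches error $\epsilon$ within $(K^4/\epsilon^4+1)e^{1/\epsilon^2}$ steps.*

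*Proof.* The leaves are rectangles. Call a leaf with side lengths $a_1,a_2$ *wide* if $L|\beta_i|a_i>\epsilon/4$ for both $i$, and *narrow* otherwise. A wide leaf has area more than $\epsilon^2/(4K^2)$, so there are at most $4K^2/\epsilon^2$ wide leaves at any time. Consider a step that begins with error greater than $\epsilon$.

Suppose the wide leaves contribute at least $\epsilon/2$ to the error. By Lemma 1 and Cauchy–Schwarz, their best gains sum to at least $\epsilon^2/K^2$. The step then gains at least $\epsilon^4/(4K^4)$. The total gain is at most $1/4$, so there are at most $T_0=\lfloor K^4/\epsilon^4\rfloor$ such steps.

Otherwise the narrow leaves contribute at least $\epsilon/2$. On a narrow leaf $\ell$, freeze a coordinate with $L|\beta_i|a_i\le\epsilon/4$. This gives a monotonic function $\tilde f$ of the other coordinate, with $|f-\tilde f|\le\epsilon/4$. Hence $\operatorname{cov}_\ell(f,\tilde f)\ge\sigma_\ell^2-\epsilon/4$.

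Since $\tilde f=\int_0^1I(\tilde f>\alpha)\,d\alpha$ is an average of threshold indicators, some split of $\ell$ gains at least $4w_\ell\max(\sigma_\ell^2-\epsilon/4,0)^2$. By Cauchy–Schwarz, these gains sum to at least $\epsilon^2/4$. If this is step $N$, there are $N$ leaves, so the step gains at least $\epsilon^2/(4N)$.

Thus, if each of the first $T$ steps begins with error greater than $\epsilon$, then
$$\sum_{N=T_0+1}^T\frac{\epsilon^2}{4N}\le\frac14 .$$
This gives $T+1\le(T_0+1)e^{1/\epsilon^2}$. □
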